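# A Short Proof That Width-Two OBDDs Are Testable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A property testing algorithm uses a few queries to distinguish functions that have a given property from functions that are far from having it. Ron and Tsur proved that computability by a width-2 *Ordered Binary Decision Diagram* (OBDD), with a given order of the $n$ variables, can be tested with one-sided error using $\tilde O(\log n/\epsilon)$ queries, where $\epsilon$ is the distance parameter. Their proof approximates a sequence of restrictions of the tested function and then glues the approximations together.

We give a short, self-contained proof that needs no gluing. It uses one four-query test and one deterministic search procedure. The probability that the test fails is exactly a weighted average of distances from the tested function to width-2 OBDDs. The proof also gives a better bound, $O(\log n\cdot\log(2/\epsilon)+1/\epsilon)$, which is optimal for every constant $\epsilon<1/8$. We add short proofs of the accompanying lower bounds.

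## 1 Introduction

In property testing [14, 18] an algorithm is given query access to a function $f$ and a distance parameter $\epsilon$. It should accept if $f$ belongs to a specified class, and reject if $f$ differs from every member of the class on more than an $\epsilon$-fraction of the inputs.

Here the class consists of the functions that can be computed by reading $x_1,\dots,x_n$ once, in this order, with one bit of memory. These are the functions computable by width-2 OBDDs. The class contains all linear functions over $GF(2)$, so learning it takes $\Omega(n)$ queries. Ron and Tsur [17] showed that testing it is exponentially easier.

### 1.1 Our Results

The main theorem of Ron and Tsur [17, Theorem 3.2] provides a one-sided error tester that performs $\tilde O(\log n/\epsilon)$ queries. We give a simpler proof of this theorem. Our tester (Theorem 3.1) also has one-sided error, and in the worst case it performs
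$$O\big(\log n\cdot\log(2/\epsilon)+1/\epsilon\big)$$
queries. For $n\ge2$ this is $O(\log n/\epsilon)$. For constant $\epsilon$ it removes the $\log\log n$ factor that separates the upper and lower bounds in [17].

Ron and Tsur also prove that $\Omega(\log n)$ queries are necessary, and that $\Omega(n)$ are necessary if the tester is non-adaptive or if the order of the variables is not fixed. We prove these bounds as well, in a section that the main proof does not use.

### 1.2 Techniques

A position in a width-2 OBDD is *blocking* if some value of its variable erases the memory. From [17] we take this notion, the observation that only about $\log(1/\epsilon)$ blocking positions matter, and the plan of locating them from last to first by binary search.

#### 1.2.1 The Upper Bound

In [17], each step of the binary search is a statistical test, built in turn from a linearity tester and a procedure that approximately counts equivalence classes of prefixes. Each of these has its own precision and confidence parameters. The analysis assembles their approximate conclusions, round by round, into a single OBDD.

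We keep only a *guess*, consisting of a set of supposedly blocking positions and, for each, the value that does not erase the memory. A guess defines a subcube and a four-query test. The proof rests on three facts.

1. For every function and every guess, right or wrong, the test fails with probability at least the distance of the function from the class.
2. If the function is in the class and the guess is correct, then the test can fail only inside the subcube.
3. In that case, a single failure inside the subcube reveals the next blocking position with certainty, using $O(\log n)$ queries.

By the first fact, soundness does not depend on the quality of the guess. The search therefore has to find the right position only for functions that are exactly in the class, and there are no approximation errors to track.

The four-query test is a variant of the linearity test and self-corrector of Blum, Luby and Rubinfeld [5]. The first fact adapts the Fourier analysis of that test by Bellare et al. [2]. Refining a hypothesis by binary search on a counterexample is familiar from automata learning [16] and junta testing [3].

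#### 1.2.2 The Lower Bounds

For a fixed order we use the construction and the dimension argument of [17], in condensed form. For an order that is not fixed, Ron and Tsur reduce from the communication complexity of Set Disjointness, following Blais, Brody and Matulef [4]. We use essentially their functions, but replace the communication lower bound by a short induction on parity decision trees. The substitution in that induction is borrowed from lifting theorems for such trees [1, 10], in particular the randomized ones [9, 15].

### 1.3 Additional related work

Goldreich [13] and Brody, Matulef and Wu [6] prove further lower bounds for testing small-width OBDDs. In particular, $\Omega(n)$ queries are needed for every fixed width of at least 4 [6]. The structure of width-2 branching programs was studied earlier in learning theory [8, 11]. Testers with an additive $O(1/\epsilon)$ term are known for juntas and related classes [7]; see [12] for general background. We know of no proof of the width-2 upper bound other than that of Ron and Tsur.

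### 1.4 Organization

Section 2 contains the definitions and one elementary claim. The main theorem is proved in Section 3, and the lower bounds in Section 4.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Bits and bit vectors are added over $GF(2)$, and logarithms are in base 2. We write $e_j$ for the $j$'th unit vector and set $e_0=0^n$. The string $x_{\le i}y_{>i}$ takes its first $i$ bits from $x$ and the rest from $y$.

**Definition 2.1** *For $f,h:\{0,1\}^n\to\{0,1\}$ let $d(f,h)=\Pr_x[f(x)\ne h(x)]$, where $x$ is uniform. For a class $\mathcal F$ let $d(f,\mathcal F)=\min_{h\in\mathcal F}d(f,h)$. A* tester *for $\mathcal F$ accepts each $f\in\mathcal F$, and rejects each $f$ with $d(f,\mathcal F)>\epsilon$, with probability at least $2/3$. It has* one-sided error *if it never rejects a member of $\mathcal F$.*

We name the (at most) two nodes in each level of an OBDD by $0$ and $1$, which gives the following description.

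**Definition 2.2** *A* width-2 OBDD *with order $x_1,\dots,x_n$ consists of a start state $s_0\in\{0,1\}$ and maps $g_1,\dots,g_n:\{0,1\}^2\to\{0,1\}$. Its states on input $x$ are $s_0(x)=s_0$ and $s_j(x)=g_j(s_{j-1}(x),x_j)$, and its output is $s_n(x)$. We denote the class of functions computed in this way by $\mathcal W$.*

We need one standard identity. Let $V\subseteq\{0,1\}^n$ consist of the vectors that vanish on some given set of positions. For $F:V\to\{-1,1\}$ and $a\in V$, let $\hat F(a)=\mathrm E_{y\in V}[F(y)(-1)^{\langle a,y\rangle}]$. Expanding $F$ in the orthonormal basis of characters gives, for every $v\in V$,
$$\mathrm E_{y\in V}[F(y)F(y+v)]=\sum_{a\in V}\hat F(a)^2(-1)^{\langle a,v\rangle}. \tag{1}$$
Taking $v=0^n$ shows that the weights $\hat F(a)^2$ sum to 1.

### 2.2 Properties of OBDDs

Fix a width-2 OBDD, and let $f$ be the function it computes.

**Definition 2.3** *A bit $b$* resets *position $j$ if $g_j(\cdot,b)$ is constant. A position is* blocking *if some bit resets it. An input $y$ has* no reset after $i$ *if there is no $j>i$ such that $y_j$ resets $j$.*

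**Claim 2.1** *The following hold for every $i\in[n]$.*

1. *If $y^1,\dots,y^4$ have no reset after $i$, and their sum vanishes in all positions after $i$, then $\sum_\ell f(y^\ell)=\sum_\ell s_i(y^\ell)$.*
2. *We have $f(y)\ne f(y+e_i)$ if and only if $s_i(y)\ne s_i(y+e_i)$ and $y$ has no reset after $i$.*

**Proof:** If $b$ does not reset $j$, then $g_j(s,b)=s+g_j(0,b)$. So an input $y$ with no reset after $i$ satisfies
$$f(y)=s_i(y)+\sum_{j>i}g_j(0,y_j).$$
Item 1 follows because four bits with sum zero form two equal pairs, so the terms $g_j(0,y^\ell_j)$ cancel. The formula also gives Item 2 when $y$ has no reset after $i$. When $y$ has such a reset, the computations on $y$ and $y+e_i$ merge there, and $f(y)=f(y+e_i)$. ■

## 3 A Testing Algorithm for the Fixed Order Case

### 3.1 Preliminaries

**Definition 3.1** *A* guess *is a pair $(R,u)$ with $R\subseteq[n]$ and $u\in\{0,1\}^n$. Its* subcube *is*
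$$C=\{x: x_j=u_j\text{ for all }j\in R\}.$$
*The guess is* correct *for a width-2 OBDD $M$ if $R$ consists of the last $|R|$ blocking positions of $M$, and $u_j$ does not reset $j$ for any $j\in R$.*

Note that a guess with $R=\emptyset$ is correct for every $M$.

**Definition 3.2** *Fix a guess $(R,u)$. For $x\in\{0,1\}^n$, let $r(x)$ be the largest $j\in R$ with $x_j\ne u_j$, or $0$ if $x\in C$. Let $v(x)$ be the vector $x+u$ with its first $r(x)$ bits replaced by zeros. For $z\in C$ define the quadruple*
$$Q(x,z)=\big(x,\;\;u+e_{r(x)},\;\;z,\;\;z+v(x)\big).$$
*A quadruple is* violating *if the values of $f$ on its four points sum to $1$.*

The vector $v(x)$ always vanishes on $R$, so $z+v(x)\in C$. If $x\in C$, then $Q(x,z)=(x,u,z,z+x+u)$ consists of four points of $C$ with sum zero.

### 3.2 The Testing Algorithm

To see what the quadruple checks, suppose that the guess is correct and that $x\notin C$. Then the memory is erased for the last time at position $r(x)$, and from there on the OBDD computes a parity. So $f(x)$ differs from $f(u+e_{r(x)})$ by a linear function of $v(x)$. We cannot afford to learn this linear function, but we can read its value as $f(z)+f(z+v(x))$. For $x\in C$, a violation may only mean that the guess omits a blocking position, and we use the violation to extend the guess.

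The algorithm appears in Figure 1. It calls the deterministic procedure **Extend-guess**, which is given in Section 3.3.

> **Test-OBDD**
>
> Input: Oracle access to $f:\{0,1\}^n\to\{0,1\}$; distance parameter $0<\epsilon<1$.
>
> 1. Let $(R,u)=(\emptyset,0^n)$. Below, $C$ and $Q$ always refer to the current guess.
> 2. Repeat for $m=\lceil18/\epsilon\rceil$ rounds:
>
>    (a) Select $x\in\{0,1\}^n$ and $z\in C$ uniformly and independently. If $x\notin C$ and $Q(x,z)$ is violating, reject.
>
>    (b) If $2^{-|R|}>\epsilon/2$, select new $x,z\in C$ uniformly and independently, and if $Q(x,z)$ is violating, run **Extend-guess** on it.
> 3. Accept.

Figure 1: Algorithm Test-OBDD.

**Theorem 3.1** **Test-OBDD** *is a one-sided error tester for $\mathcal W$. It performs $O(\log n\cdot\log(2/\epsilon)+1/\epsilon)$ queries.*

### 3.3 Building Blocks

The next three claims are the three facts listed in Section 1.2.1.

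**Claim 3.1** *For every function $f$ and every guess, if $x\in\{0,1\}^n$ and $z\in C$ are uniform and independent, then $Q(x,z)$ is violating with probability at least $d(f,\mathcal W)$.*

**Proof:** Let $V$ consist of the vectors that vanish on $R$, so that $C=u+V$. For $a\in V$ define
$$h_a(x)=f(u+e_{r(x)})+\langle a,v(x)\rangle .$$
Then $h_a\in\mathcal W$, since it is computed by the OBDD with start state $f(u)$ and
$$g_j(s,b)=\begin{cases}s&\text{if } b=u_j,\\ f(u+e_j)&\text{if } b\ne u_j\text{ and }j\in R,\\ s+a_j&\text{if } b\ne u_j\text{ and }j\notin R.\end{cases}$$

Let $p$ be the probability of a violation, and let $F(y)=(-1)^{f(u+y)}$ for $y\in V$. Since $v(x)\in V$, Equation (1) gives
$$\begin{aligned}
1-2p&=\mathrm E_x\Big[(-1)^{f(x)+f(u+e_{r(x)})}\;\mathrm E_{z\in C}\big[(-1)^{f(z)+f(z+v(x))}\big]\Big]\\
&=\sum_{a\in V}\hat F(a)^2\,\mathrm E_x\big[(-1)^{f(x)+h_a(x)}\big]\\
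&=1-2\sum_{a\in V}\hat F(a)^2\,d(f,h_a).
\end{aligned}$$
Thus $p$ is a weighted average of the distances $d(f,h_a)$, each of which is at least $d(f,\mathcal W)$. ■

**Claim 3.2** *Suppose that the guess is correct for a width-2 OBDD computing $f$. If $x\notin C$ and $z\in C$, then $Q(x,z)$ is not violating.*

**Proof:** Let $r=r(x)\in R$. Every blocking position after $r$ belongs to $R$, and in these positions all four points agree with $u$. So the points have no reset after $r$. Their sum vanishes after $r$ by the definition of $v(x)$. By Item 1 of Claim 2.1, their values sum to
$$s_r(x)+s_r(u+e_r)+s_r(z)+s_r(z+v(x)).$$
Position $r$ is blocking and $u_r$ does not reset it, so $x_r=u_r+1$ does. Hence the first two terms are equal. The last two are equal because the first $r$ bits of $v(x)$ are zero. ■

The procedure **Extend-guess** (Figure 2) first finds an input at which $f$ is sensitive to some bit. It then flips later bits, to find the last one outside $R$ that destroys this sensitivity. Both steps use binary search in the following form. Given a Boolean sequence whose two ends differ, repeatedly halve the interval, keeping a half whose ends differ. This finds two adjacent entries that differ, whether or not the sequence is monotone.

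> **Extend-guess**
>
> Input: Oracle access to $f$; the guess $(R,u)$; a violating quadruple $y^1,\dots,y^4\in C$ with sum zero.
>
> 1. For $0\le t\le n$ define $\Phi(t)=\sum_{\ell=1}^4 f(u_{\le t}\,y^\ell_{>t})$. By binary search, find $i$ with $\Phi(i-1)=1$ and $\Phi(i)=0$.
> 2. Find $\ell$ such that the $\ell$'th terms of $\Phi(i-1)$ and $\Phi(i)$ differ. Let $w=u_{\le i}\,y^\ell_{>i}$.
> 3. For $i\le t\le n$, let $w^t$ be $w$ with all positions in $\{t+1,\dots,n\}\setminus R$ flipped, and define $\Psi(t)=f(w^t)+f(w^t+e_i)$. If $\Psi(i)=1$, reject $f$.
> 4. By binary search, find $j>i$ with $\Psi(j-1)=0$ and $\Psi(j)=1$. Replace the guess by $(R\cup\{j\},w)$.

Figure 2: Procedure Extend-guess.

**Claim 3.3** **Extend-guess** *acts as follows.*

1. *For every $f$, it performs at most $6\lceil\log n\rceil+10$ queries, and either rejects or increases $|R|$ by one.*
2. *If the guess is correct for a width-2 OBDD $M$ computing $f$, then it does not reject, and the new guess is correct for $M$.*

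**Proof:** The quadruple is violating, so $\Phi(0)=1$. The four terms of $\Phi(n)$ are equal, so $\Phi(n)=0$. Hence $i$ and $\ell$ are found. The two points compared in Step 2 can differ only in position $i$, so $f(w)\ne f(w+e_i)$. That is, $\Psi(n)=1$. Unless Step 3 rejects, $j$ is therefore found, and $j\notin R$ because $w^{j-1}\ne w^j$. The four steps use at most $4\lceil\log n\rceil$, $8$, $2$ and $2\lceil\log n\rceil$ queries, respectively. This proves Item 1.

We turn to Item 2. By Item 2 of Claim 2.1, $s_i(w)\ne s_i(w+e_i)$ and $w$ has no reset after $i$. Since $w^t$ has the same first $i$ bits as $w$, the same item shows that $\Psi(t)=1$ exactly when $w^t$ has no reset after $i$. Flipping a bit of $w$ after position $i$ creates a reset exactly when that position is blocking. Therefore, for $i\le t\le n$,
$$\Psi(t)=1\iff\text{every blocking position after $t$ belongs to $R$.} \tag{2}$$

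Suppose that $\Psi(i)=1$. By (2) and the correctness of the guess, no point of $C$ has a reset after $i$. The four points in $\Phi(i-1)$ lie in $C$ and have sum zero, so Item 1 of Claim 2.1 gives
$$\Phi(i-1)=\sum_{\ell=1}^4 g_i\big(s_{i-1}(u),y^\ell_i\big)=0,$$
because the bits $y^\ell_i$ form two equal pairs. This contradicts the choice of $i$, so the procedure does not reject.

By (2), $j$ is the last blocking position outside $R$. The point $w$ agrees with $u$ on $R$, and $w_j$ does not reset $j$ since $j>i$. Hence $(R\cup\{j\},w)$ is correct for $M$. ■

### 3.4 Putting it together

**Proof of Theorem 3.1:**

**Completeness.** Let $M$ be a width-2 OBDD computing $f$. The initial guess is correct for $M$. By Claim 3.3 the guess stays correct and Step 2b never rejects. By Claim 3.2 Step 2a never rejects either.

**Soundness.** Let $d(f,\mathcal W)>\epsilon$. Give a round that starts with $|R|=k$ a *score* of $1$ if Step 2a rejects, $2^{-k}$ if **Extend-guess** is called, and $0$ otherwise. By Item 1 of Claim 3.3 there is at most one call for each $k$. So the total score of any execution is at most $1+\sum_{k\ge0}2^{-k}=3$.

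We show that every round has expected score at least $\epsilon/2$, whatever guess it starts with. Let $\alpha$ be the probability that Step 2a rejects, and let $\beta$ be the probability that $Q(x,z)$ is violating for uniform $x,z\in C$. A uniform input lies in $C$ with probability $2^{-k}$, so Claim 3.1 gives
$$\alpha+2^{-k}\beta>\epsilon .$$
If $\alpha\ge\epsilon/2$, we are done. Otherwise $2^{-k}\beta>\epsilon/2$, so the condition $2^{-k}>\epsilon/2$ of Step 2b holds. The expected score is then $\alpha+(1-\alpha)2^{-k}\beta\ge2^{-k}\beta>\epsilon/2$.

If the algorithm accepts with probability $P$, then each of the $m$ rounds is reached with probability at least $P$. Hence $3\ge mP\epsilon/2\ge9P$, and $P\le1/3$.

**The query complexity.** Each round performs at most 8 queries outside **Extend-guess**, which is called at most $\lceil\log(2/\epsilon)\rceil$ times. The total is at most
$$8\lceil18/\epsilon\rceil+\lceil\log(2/\epsilon)\rceil\,\big(6\lceil\log n\rceil+10\big),$$
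as claimed. ■

## 4 Lower Bounds

The bounds in this section are due to Ron and Tsur [17]. Throughout, $n\ge3$ and $\epsilon<1/8$, and testers may have two-sided error. One observation supplies the distance estimates for both bounds.

**Claim 4.1** *Let $h$ be computed by a width-2 OBDD with any order of the variables, and let $h'$ be obtained by fixing all but three variables. If $\xi$ is the last of the three to be read, then one of $h'_{\xi=0}$, $h'_{\xi=1}$ and $h'_{\xi=0}+h'_{\xi=1}$ is constant.*

**Proof:** We can write $h'=G(s,\xi)$, where $s$ is the state just before $\xi$ is read. Either one of $G(\cdot,0)$ and $G(\cdot,1)$ is constant, or both add a constant to $s$, in which case their sum is constant. ■

Suppose that every restriction of $f$ to the same three variables violates this conclusion. Then $f$ and $h$ differ on each of the corresponding eight-point subcubes, and so $d(f,h)\ge1/8$.

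### 4.1 A Lower Bound for the Fixed Order Case

**Theorem 4.1** *A non-adaptive tester for $\mathcal W$ needs $\Omega(n)$ queries, and an adaptive one needs $\Omega(\log n)$ queries.*

**Proof:** Let $N=\lfloor n/3\rfloor$. Select $i\in\{1,4,\dots,3N-2\}$ and $a\in\{0,1\}^n$ uniformly, and for $c\in\{0,1\}$ let
$$f_c(x)=c\,x_i+x_{i+1}x_{i+2}+\sum_{j\ge i+3}a_jx_j .$$
Clearly $f_0\in\mathcal W$. For any restriction of $f_1$ to $x_i,x_{i+1},x_{i+2}$, the three functions in Claim 4.1 are $x_i$, $x_i+x_{i+1}$ and $x_{i+1}$, up to additive constants. Hence $d(f_1,\mathcal W)\ge1/8$.

Fix $q$ queries. Let $Y_j\in\{0,1\}^q$ list their $j$'th bits, and let $S_j$ be the span of $Y_j,\dots,Y_n$, with $S_{n+1}=\{0^q\}$. Given $i$, the vector of answers is uniform on the coset
$$cY_i+(Y_{i+1}\wedge Y_{i+2})+S_{i+3}.$$
This coset depends on $c$ only if $\dim S_i>\dim S_{i+3}$, which holds for at most $q$ of the $N$ values of $i$. Averaging over the coins of a non-adaptive tester, its probabilities of accepting $f_0$ and $f_1$ differ by at most $q/N$. So $q\ge N/3$.

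An adaptive tester with $q$ queries can be made non-adaptive with fewer than $2^q$ queries, which gives the second bound. ■

### 4.2 A Lower Bound for the Non-Fixed Order Case

**Theorem 4.2** *A tester for computability by a width-2 OBDD with some order of the variables needs at least $(n-2)/6$ queries.*

Let $p=(p_1,\dots,p_N)$ be a list of pairs of bits $p_i=(a_i,b_i)$, and let $p^i$ be $p$ with its $i$'th pair replaced by $(1,1)$. A *parity decision tree* adaptively queries affine functions of $p$ and outputs $0$ or $1$. Let $\mu$ be the distribution that sets a uniformly chosen member of a pair to $0$ and the other member to a uniform bit.

**Claim 4.2** *If $T$ is a parity decision tree of depth at most $q$ and $p\sim\mu^N$, then, over the reals,*
$$\sum_{i=1}^N\big(\mathrm E[T(p)]-\mathrm E[T(p^i)]\big)\le2q .$$

**Proof:** We use induction on $N$. The sum is zero if $T$ computes a constant, which covers $N=0$. Otherwise, after removing constant queries, we may assume by symmetry that the root query depends on $a_1$. The term $i=1$ is at most 1.

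The other terms depend on $T$ only through the function $\mathrm E_{p_1\sim\mu}[T(p_1,p')]$ of $p'=(p_2,\dots,p_N)$. When $b_1=0$, the root query has the form $a_1+L(p')$ with $L$ affine. For every fixed $p'$, the bit $L(p')+\sigma$ is uniform when $\sigma$ is. So this function is the average of the four functions
$$T\big((0,\sigma),p'\big)\quad\text{and}\quad T\big((L(p')+\sigma,0),p'\big),\qquad\sigma\in\{0,1\}.$$
All four are parity decision trees in $p'$. The first two have depth at most $q$. The last two have depth at most $q-1$ once the root query, now constant, is removed. By induction the whole sum is at most $1+\frac12\cdot2q+\frac12\cdot2(q-1)=2q$. ■

**Proof of Theorem 4.2:** Let $N=n-2$ and
$$f_p(x_1,\dots,x_N,y,z)=\big(y+\langle b,x\rangle\big)z+\langle a,x\rangle .$$
If $p$ is in the support of $\mu^N$, then $a$ and $b$ have disjoint supports. Evaluating the formula from left to right then gives a width-2 OBDD.

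If $p_i=(1,1)$, then every restriction of $f_p$ to $x_i,y,z$ has the form $(y+x_i+c)z+x_i+c'$. It violates the conclusion of Claim 4.1 for each choice of $\xi$:

- For $\xi=z$, the three functions are $x_i$, $y$ and $x_i+y$, up to additive constants.
- For $\xi=y$, both restrictions depend on $x_i$, and their sum is $z$.
- For $\xi=x_i$, both restrictions depend on $y$, and their sum is $z+1$.

So such an $f_p$ has distance at least $1/8$ from every width-2 OBDD, in any order.

Each value of $f_p$ is an affine function of $p$. With its coins fixed, a $q$-query tester is thus a parity decision tree of depth at most $q$, with output 1 for acceptance. Averaged over the coins, each term in Claim 4.2 is at least $2/3-1/3$. Hence $N/3\le2q$. ■
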